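# THRESHOLDING RULES AND THE DEBIASING STEP OF ISTA: AN EXACT WORST-CASE STUDY

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

The nonnegative garrote, SCAD and firm thresholding reduce the bias of soft thresholding in an orthonormal basis. Do they still do so inside ISTA, with an arbitrary linear operator? We measure the bias of a fixed point by the decrease of the squared residual obtained by refitting on its support. For a least-squares loss and a step at most $1/L$, normalized to one, we compute the exact worst case of this bias over stable fixed points. The formula covers every piecewise smooth rule $S$ with a threshold $\lambda>0$ and $S(t)/t\to1$, every level of conditioning, and real, complex or grouped coefficients. For real coefficients, the garrote leaves at most $2\lambda^2$ per nonzero coefficient, whatever the operator. SCAD has the same unbounded worst case as soft thresholding. For complex coefficients the garrote loses its guarantee, and a continuous rule needs a slope above two. For groups, only hard thresholding has a bounded worst case.

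**Index Terms**— Sparse approximation, debiasing, nonnegative garrote, SCAD, worst-case analysis

## 1. INTRODUCTION: MATHEMATICAL FRAMEWORK AND STATE OF THE ART

**Iterative thresholding** Kowalski [1], following She [2], studies the Iterative Shrinkage/Thresholding Algorithm (ISTA) with a general thresholding rule $S$ in place of soft thresholding. We consider the loss $\frac12\|y-Ax\|^2$ and a step $\mu\le1/L$, where $L=\|A\|^2$. After replacing $(A,y)$ by $(\sqrt\mu A,\sqrt\mu y)$, the step is $1$ and
$$\|A\|\le1 .$$
This is assumed throughout. The iteration is given in Alg. 1.

---
**Algorithm 1: relaxed ISTA**

Input: $x^{(0)}=z^{(0)}$ and relaxation parameters $\gamma^{(k)}$. For $k=0,1,\dots$
$$x^{(k+1)}=S\big(z^{(k)}+A^*(y-Az^{(k)})\big),\qquad z^{(k+1)}=x^{(k+1)}+\gamma^{(k)}\big(x^{(k+1)}-x^{(k)}\big).$$

---

**The debiasing step** Let $x$ be a fixed point with support $T$. The debiasing step [3] replaces $x$ by a least-squares solution $\tilde x$ supported in $T$. We call
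$$\Delta(x)=\|y-Ax\|^2-\|y-A\tilde x\|^2=\|A(\tilde x-x)\|^2$$
the *debiasing gap*.

The motivation of [1] is that rules such as the garrote [4] or SCAD [5] avoid the bias that this step corrects. For an orthonormal basis, the gap can be read from the graph of $S$. For other operators, the iteration may amplify a small shrinkage. We ask which rules keep the gap bounded for every operator, and with which constant.

**Earlier work** For the Lasso, Bellec [6] proves that the bias for large signals is governed by the compatibility constant of $A$, and Lederer [7] studies the effect of refitting. For concave penalties, the comparisons of local solutions with an oracle least-squares fit in [8, 9, 10] assume sparse or restricted eigenvalue conditions.

Second-order conditions have been used to bound nonzero coefficients from below [11] and to prove linear convergence [12]. Liu and Barber [13] characterize a different worst case, the optimization guarantee at a fixed sparsity level, by a constant attached to the thresholding operator. We know of no earlier determination of the worst-case gap of a general rule.

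**Contributions and outline** Section 2 defines stable fixed points. For a continuous rule, they include all local minimizers of the associated functional. Section 3 contains the results.

- Theorem 1 gives the exact worst-case gap of stable fixed points in terms of the rule. This value is approached by outputs of Alg. 1 started at zero.
- Theorem 2 gives the smallest value possible for a continuous rule of given slope, and rules that attain it.
- Theorem 3 concerns the real garrote with a small random perturbation at each step. For almost every $y$, unrelaxed ISTA then converges almost surely to a stable fixed point.

Section 4 works out two examples.

## 2. THRESHOLDING RULES AND STABLE FIXED POINTS

### 2.1. Thresholding rules

As in [1, 14], a thresholding rule is an odd, nondecreasing, unbounded function with $0\le S(t)\le t$ for $t\ge0$.

**Definition 1** (Regular rule). *A rule is regular, with threshold $\lambda>0$, if*

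1. *$S=0$ on $[0,\lambda]$ and $S>0$ on $(\lambda,\infty)$;*
2. *on $(\lambda,\infty)$, $S$ is continuous, and is $C^1$ except at finitely many kinks, where $S'$ has finite one-sided limits;*
3. *$S(t)/t\to1$ as $t\to\infty$.*

A jump at $\lambda$ is allowed. All rules below are regular. At a kink, $S'$ denotes the smaller one-sided derivative. For $t>\lambda$, put
$$r(t)=t-S(t),\qquad \sigma(t)=S'(t)-1,\qquad \tau(t)=\frac{S(t)}t-1\le0 .$$

We consider three kinds of coefficients:

- **(R)** $x_i\in\mathbb R$, and $A$ is real;
- **(C)** $x_i\in\mathbb C$, and $A$ is complex linear;
- **(G)** $x_i\in\mathbb R^d$ for a fixed $d\ge2$, and $A$ is real.

The rule acts on each coefficient by $u_i\mapsto S(|u_i|)u_i/|u_i|$. The bracket $\langle\cdot,\cdot\rangle$ is always the real inner product.

Let $\Phi(u)=\sum_i\int_0^{|u_i|}S$. This function is convex, and $S(u)\in\partial\Phi(u)$. The penalty associated with $S$ in [1, 14] is $P=\Phi^*-\frac12\|\cdot\|^2$, where $\Phi^*$ is the convex conjugate. With $W_0=I-A^*A\succeq0$ and $b=A^*y$, the associated functional is
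$$F(x)=\tfrac12\|y-Ax\|^2+P(x)=\Phi^*(x)-\tfrac12\langle x,W_0x\rangle-\langle b,x\rangle+\tfrac12\|y\|^2 .\tag{1}$$
An unrelaxed step minimizes the majorant of $F$ obtained by linearizing the concave quadratic term. It therefore does not increase $F$.

### 2.2. Stable fixed points

A fixed point satisfies $x=S(u)$, where $u=x+A^*(y-Ax)$. Let $T$ be its support and $W=I-A_T^*A_T$. Let $J$ be block diagonal, with one block for each $i\in T$. This block multiplies the direction of $u_i$ by $S'(|u_i|)$, and the orthogonal directions by $S(|u_i|)/|u_i|$. Away from kinks, $JW$ is the Jacobian of the unrelaxed iteration restricted to $T$. Its eigenvalues are those of $W^{1/2}JW^{1/2}\succeq0$.

**Definition 2** (Stability). *The fixed point is stable if these eigenvalues are at most $1$, or equivalently if*
$$\langle Wh,JWh\rangle\le\langle h,Wh\rangle\quad\text{for all }h.\tag{2}$$
*It is attracting if they are less than $1$ and no $|u_i|$ is a kink or equal to $\lambda$.*

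**Proposition 1.** *An attracting fixed point is a local minimizer of $F$. A fixed point which is a local minimizer is stable. If $S$ is continuous, every local minimizer is a fixed point.*

*Proof.* Unrelaxed iterates started near an attracting fixed point converge to it, and the continuous function $F$ does not increase along them. This proves the first claim. For the last, a local minimizer of (1) satisfies $u\in\partial\Phi^*(x)$, hence $x\in\partial\Phi(u)=\{S(u)\}$.

For the second claim, restrict all vectors to $T$, so that $u=Wx+b$. The point $x_h=S(u+Wh)$ tends to $x$ as $h\to0$. By Fenchel's equality and $W\succeq0$,
$$\begin{aligned}F(x_h)-\tfrac12\|y\|^2&=\langle x_h,W(x+h)\rangle-\tfrac12\langle x_h,Wx_h\rangle-\Phi(u+Wh)\\&\le\tfrac12\langle x+h,W(x+h)\rangle-\Phi(u+Wh),\end{aligned}$$
with equality at $h=0$. Local minimality thus gives, for small $h$,
$$\Phi(u+Wh)-\Phi(u)-\langle x,Wh\rangle\le\tfrac12\langle h,Wh\rangle .$$
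By Taylor's formula and our convention at kinks, the left side is at least $\frac12\langle Wh,JWh\rangle+o(\|h\|^2)$. This proves (2). ■

### 2.3. Examples of thresholding rules

The formulas are for $t>\lambda$.

**Soft:** $S(t)=t-\lambda$. **Hard:** $S(t)=t$.

**SCAD** [5], with parameter $s>2$: $S(t)=t-\lambda$ for $t\le2\lambda$, $S(t)=t$ for $t\ge s\lambda$, and $S$ is affine in between.

**Firm** [15], with slope $a>1$: $S(t)=\min\{a(t-\lambda),t\}$. This is the rule of the minimax concave penalty.

**Power rule** (see [16], with another parametrization), with $p>0$: $S(t)=t\,(1-(\lambda/t)^p)$. The **nonnegative garrote** is the case $p=2$. With $w=(\lambda/t)^p\in(0,1)$,
$$r^2=\lambda^2w^{2-2/p},\qquad\sigma=(p-1)w,\qquad\tau=-w.\tag{3}$$

## 3. THE DEBIASING GAP OF A THRESHOLDING RULE

### 3.1. The exact worst case

Fix $\ell\in[0,1)$ and one of the three cases. Define
$$B_\ell(S)=\sup\frac{\Delta(x)}{|T|}.$$
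The supremum is over all dimensions, all $A$ with $\|A\|\le1$, all $y$, and all nonzero stable fixed points with $A_T^*A_T\succeq\ell I$. Taking $\ell=0$ removes the conditioning assumption.

Put $\kappa=\ell/(1-\ell)$. For nonnegative weights $\theta=(\theta_0,\theta_1,\theta_2)$ with sum $1$, define on $(\lambda,\infty)$
$$e_\theta=\theta_0\kappa+\theta_1\sigma+\theta_2\tau,\qquad \bar e_\theta=\theta_0\kappa+\theta_1\tau+\theta_2\sigma .$$
Call $\theta$ *admissible* if the following conditions hold on the whole interval:

- in case (R), $\theta_2=0$ and $e_\theta\ge0$;
- in case (C), $e_\theta\ge0$ and $\bar e_\theta\ge0$;
- in case (G), $\theta_2=0$, $e_\theta\ge0$ and $\bar e_\theta\ge0$.

We use the conventions $0/0=0$ and $c/0=\infty$ for $c>0$.

**Theorem 1.** *For every regular rule, every $\ell\in[0,1)$, and each of the three cases,*
$$B_\ell(S)=\inf_{\theta\ \mathrm{admissible}}\ \sup_{t>\lambda}\left(r(t)^2+\frac{r(t)^2}{e_\theta(t)}\right).\tag{4}$$
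*The supremum defining $B_\ell(S)$ is unchanged if it is restricted to attracting fixed points that Alg. 1 reaches from $x^{(0)}=0$, for every choice of relaxation parameters.*

The proof replaces the operator by two or three scalar inequalities. Consider triples $q=(t,\alpha,\beta)$ with $t>\lambda$ and $\alpha,\beta\in\mathbb R$, where $\beta=0$ in case (R). With $r,\sigma,\tau$ evaluated at $t$, set
$$\begin{aligned}D(q)&=r^2+r\alpha, & c_0(q)&=\kappa(\alpha^2+\beta^2)-r\alpha,\\ c_1(q)&=\sigma\alpha^2+\tau\beta^2-r\alpha,\qquad & c_2(q)&=\tau\alpha^2+\sigma\beta^2-r\alpha .\end{aligned}$$
Let $\mathcal J=\{0,1,2\}$ in case (C), and $\mathcal J=\{0,1\}$ otherwise. The imaginary unit is written $\imath$.

**Lemma 1.** *Let $x$ be a stable fixed point with $A_T^*A_T\succeq\ell I$. For $i\in T$, let $\alpha_i$ be the component of $\tilde x_i-u_i$ along $u_i/|u_i|$, and $\beta_i$ the norm of its orthogonal component. Then the triples $q_i=(|u_i|,\alpha_i,\beta_i)$ satisfy*
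$$\Delta(x)=\sum_iD(q_i),\qquad\sum_ic_j(q_i)\le0\quad(j\in\mathcal J).$$

*Proof.* Restrict all vectors to $T$. Put $g=u-x$, $\delta=\tilde x-x$ and $v=\tilde x-u=\delta-g$. Then $g_i=r(|u_i|)u_i/|u_i|$, so $\langle v,g\rangle=\sum_ir(|u_i|)\alpha_i$.

The normal equations for $\tilde x$ give $A_T^*A_T\delta=A_T^*(y-Ax)=g$. Hence
$$W\delta=v,\qquad\Delta(x)=\langle\delta,g\rangle=\|g\|^2+\langle v,g\rangle,\qquad\langle\delta,W\delta\rangle=\|v\|^2+\langle v,g\rangle .$$
The middle identity is the formula for $\Delta(x)$.

Since $0\preceq W\preceq(1-\ell)I$, we have $\|v\|^2\le(1-\ell)\langle\delta,W\delta\rangle$. This reads $\kappa\|v\|^2\le\langle v,g\rangle$, the inequality for $j=0$.

Taking $h=\delta$ in (2) gives $\langle v,(J-I)v\rangle\le\langle v,g\rangle$, the inequality for $j=1$.

In case (C), $W$ commutes with multiplication by $\imath$. Taking $h=\imath\delta$ gives $\langle\imath v,(J-I)\imath v\rangle\le\langle v,g\rangle$. Multiplication by $\imath$ exchanges $\alpha_i^2$ and $\beta_i^2$, so this is the inequality for $j=2$. ■

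The converse uses the rank-one solution of a secant equation, familiar from quasi-Newton methods. In case (G), we identify the first two coordinates of $\mathbb R^d$ with $\mathbb C$.

**Lemma 2.** *Let $q_1,\dots,q_N$ be triples in which no $t_i$ is a kink. Suppose that the list is invariant, up to order, under $\beta\mapsto-\beta$, and that $\sum_ic_j(q_i)<0$ for all $j\in\mathcal J$. Then there are $A$ and $y$, with $\ell I\preceq A^*A\preceq I$, and an attracting fixed point $x$ such that*
$$x_i=S(t_i),\qquad\tilde x_i=t_i+\alpha_i+\imath\beta_i,\qquad\Delta(x)=\sum_iD(q_i).$$
*If also $\sum_i\alpha_iS(t_i)=0$, then Alg. 1 started at zero gives $x^{(k)}=x$ for all $k\ge1$.*

*Proof.* Put
$$u_i=t_i,\quad x_i=S(t_i),\quad v_i=\alpha_i+\imath\beta_i,\quad g=u-x,\quad\delta=v+g,\quad\eta=\langle v,\delta\rangle .$$
The inequality for $j=0$ gives $v\ne0$ and $\eta>\|v\|^2/(1-\ell)$. Define
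$$W=\frac{vv^*}\eta,\qquad A=(I-W)^{1/2},\qquad y=A(x+\delta).\tag{5}$$
Here $v^*h$ is the Hermitian product in case (C), and the real inner product otherwise. We have $0\preceq W\prec(1-\ell)I$, so $A$ is invertible and $\ell I\preceq A^*A\preceq I$.

By the symmetry of the list, $v^*\delta=\eta$ and $v^*x=\sum_i\alpha_iS(t_i)$ in all three cases. Thus $W\delta=v$ and $A^*(y-Ax)=\delta-v=g$. Consequently $x$ is a fixed point, $\tilde x=x+\delta=u+v$, and $\Delta(x)=\langle\delta,g\rangle=\sum_iD(q_i)$.

The largest eigenvalue of $W^{1/2}JW^{1/2}$ is the maximum of $\langle h,Jh\rangle/\eta$ over $h$ in the range of $W$ with $\|h\|=\|v\|$. The inequality for $j=1$ says that $\langle v,Jv\rangle<\eta$. This proves attraction in cases (R) and (G).

In case (C), the range of $W$ is the real span of the orthogonal vectors $v$ and $\imath v$. The inequality for $j=2$ says that $\langle\imath v,J\imath v\rangle<\eta$. The cross term
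$$\langle v,J\imath v\rangle=\sum_i\big(\tau(t_i)-\sigma(t_i)\big)\alpha_i\beta_i$$
vanishes by symmetry. Hence $x$ is again attracting.

Finally, suppose $v^*x=0$. Then $Wx=0$ and $A^*y=(I-W)(x+\delta)=u$. Every multiple $z$ of $x$ therefore satisfies $z+A^*(y-Az)=u$. The last claim follows by induction. ■

*Proof of Theorem 1.* Denote the right side of (4) by $R$.

*Upper bound.* For admissible $\theta$ and any triple,
$$D-\sum_{j\in\mathcal J}\theta_jc_j=r^2+2r\alpha-e_\theta\alpha^2-\bar e_\theta\beta^2\le r^2+\frac{r^2}{e_\theta}.$$
Summing over the triples of Lemma 1 gives $B_\ell(S)\le R$.

*Duality.* If $r\equiv0$, then $R=0$, and $A=I$ gives the required example. Assume $r\not\equiv0$. Let $\mathcal K$ be the convex hull of the vectors $(D(q),(c_j(q))_{j\in\mathcal J})$, over triples whose $t$ is not a kink. Let $V$ be the supremum of $D$ over the points of $\mathcal K$ at which all $c_j<0$. Such points exist: take $r(t)>0$, $\beta=0$ and a small $\alpha>0$.

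We show that $R\le V$, and may assume $V<\infty$. The set $\mathcal K$ does not meet the open convex set $\{D>V,\ \text{all }c_j<0\}$. Separation gives nonnegative numbers $m$ and $m_j$, not all zero, such that
$$mD-\sum_jm_jc_j\le mV\quad\text{on }\mathcal K .$$
A point with all $c_j<0$ shows that $m>0$, so we take $m=1$. Also $\nu=\sum_jm_j>0$, because $D$ is unbounded above on $\mathcal K$.

Set $\theta_j=m_j/\nu$, with $\theta_2=0$ if $2\notin\mathcal J$. Then
$$r^2+(1+\nu)r\alpha-\nu\big(e_\theta\alpha^2+\bar e_\theta\beta^2\big)\le V .$$
This holds for every triple, since it extends to kinks by one-sided limits. Letting $\alpha$, and $\beta$ where allowed, tend to infinity shows that $\theta$ is admissible. Maximizing over $\alpha$ with $\beta=0$ gives
$$V\ge r^2+\frac{(1+\nu)^2}{4\nu}\,\frac{r^2}{e_\theta}\ge r^2+\frac{r^2}{e_\theta}$$
for every $t>\lambda$. Hence $R\le V$.

*Realization.* Fix a real number $V'<V$. Some finite convex combination of triples has $D>V'$ and all $c_j<0$. These inequalities are strict, so its weights can be taken rational. Clear denominators, and add the mirror image of each triple under $\beta\mapsto-\beta$. We obtain a symmetric list of $N$ triples with
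$$\sum_iD(q_i)>NV',\qquad\sum_ic_j(q_i)<0\quad(j\in\mathcal J).$$
After repeating the list enough times, and calling its new length $N$, we even have $\sum_iD(q_i)>(N+1)V'$.

Put $Z=\sum_i\alpha_iS(t_i)$ and append the triple $(t,-Z/S(t),0)$. Since $S(t)\le t$, we can let $t\to\infty$ through points that are not kinks and satisfy $S'(t)\le2$. Along these points $\sigma$ and $\tau$ are bounded, and
$$\alpha=-Z/S(t)\to0,\qquad r\alpha=-Z\big(t/S(t)-1\big)\to0 .$$
The new triple thus has $c_j\to0$ and $\liminf D\ge0$, so the strict inequalities persist for large $t$.

Both parts of Lemma 2 now apply. They give an attracting fixed point, reached from zero, with $\Delta(x)/|T|>V'$. As $V'<V$ was arbitrary, the theorem follows. ■

**Remark 1.** Stability cannot be omitted. Over all fixed points, the worst case is $\sup_t r(t)^2/\ell$. The upper bound uses only $c_0$. For the lower bound, take $A=\sqrt\rho\,I$ with $\rho\downarrow\ell$, and choose $y$ so that $|u|=t$; the gap is then $r(t)^2/\rho$. In this worst case, first-order conditions do not distinguish the garrote from soft thresholding.

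**Remark 2.** The constants are ordered: $B^{\rm R}_\ell\le B^{\rm C}_\ell\le B^{\rm G}_\ell$. Indeed, moving the weight $\theta_2$ to $\theta_0$ does not decrease $e_\theta$, and weights admissible in (G) are admissible in (C).

### 3.2. Which rules remove the bias?

**Corollary 1.** *In case (R), $B_0(S)=\infty$ unless $S'\ge1$ on $(\lambda,\infty)$. When $S'\ge1$ there,*
$$B_0(S)=\sup_{t>\lambda}\frac{(t-S(t))^2\,S'(t)}{S'(t)-1}.\tag{6}$$
*If this constant is finite, then $t-S(t)\le B_0(S)/(t-\lambda)$ for all $t>\lambda$.*

*In case (G), $B_0(S)$ is finite only for hard thresholding.*

*Proof.* We may assume $r\not\equiv0$. In both cases $e_\theta=\theta_1\sigma$, so a finite value in (4) requires $\theta_1>0$. In case (G), this contradicts $\bar e_\theta=\theta_1\tau\ge0$. In case (R), it forces $\sigma\ge0$, and $\theta_1=1$ is then optimal.

If (6) is finite, then $r$ is nonincreasing. Wherever $r>0$, except at kinks, $(1/r)'=\sigma/r^2\ge1/B_0(S)$. Integration gives the stated bound. ■

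In terms of the scalar penalty, the quotient in (6) is $P'^2/(-P'')$. It has the form of the barrier parameter of interior-point theory [17].

Corollary 1 shows that the garrote, for which $r(t)=\lambda^2/t$, has the slowest order of decay compatible with a bounded gap. Power rules with $p<2$ are excluded. So is $\ell_q$ thresholding with $0<q<1$, for which $r(t)$ is of order $t^{q-1}$.

We next optimize over rules of a given slope. For $a\ge1$, put
$$E=\begin{cases}\max\{\kappa,\ a-1\}&\text{in case (R)},\\ \max\{\kappa,\ a\ell,\ a-2\}&\text{in case (C)},\\ \max\{\kappa,\ a\ell\}&\text{in case (G)}.\end{cases}$$

**Theorem 2.** *Let $S$ be a continuous regular rule with $S'\le a$ on some interval $(\lambda,\lambda+\varepsilon)$, where $a\ge1$. Then*
$$B_\ell(S)\ge\lambda^2\,(1+1/E).$$
*Equality holds, for every $\ell\in[0,1)$ and in all three cases, for:*

1. *soft thresholding and SCAD, with $a=1$;*
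2. *firm thresholding of slope $a>1$;*
3. *the power rule with $p=a\ge2$.*

*Proof.* As $t\downarrow\lambda$, we have $r\to\lambda$, $\tau\to-1$ and $\sigma\le a-1$. For admissible $\theta$, put
$$(e,\bar e)=\theta_0(\kappa,\kappa)+\theta_1(a-1,-1)+\theta_2(-1,a-1).$$
Then $\limsup_{t\downarrow\lambda}e_\theta(t)\le e$. In cases (C) and (G), admissibility also gives $\bar e\ge0$.

We maximize $e$ under these linear constraints. In case (R), the maximum is $\max\{\kappa,a-1\}$. In case (C), every vertex of the feasible polygon is among
$$(1,0,0),\qquad(1-\ell,\ell,0),\qquad(0,1-1/a,1/a),\qquad(0,0,1).$$
There $e$ equals $\kappa$, $a\ell$, $a-2$ and $-1$, respectively. In case (G), only the first two points remain. The maximum is thus $E$ in each case, and (4) gives the lower bound.

For equality, we may assume $E>0$. If $a=1$, then $E=\kappa$, and it suffices to use $\theta=(1,0,0)$ and $r\le\lambda$. For the other rules, take a maximizing $\theta$.

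On the ramp of the firm rule, $r\le\lambda$, $\sigma=a-1$ and $\tau\ge-1$. Hence $e_\theta\ge E$ and $\bar e_\theta\ge\bar e$ there. From the end of the ramp onward, $r=\sigma=\tau=0$.

For the power rule, (3) gives $e_\theta\ge wE$ and $\bar e_\theta\ge w\bar e$. It also gives $r^2\le\lambda^2w$, because $p\ge2$.

For both rules, $\theta$ is therefore admissible and the supremum in (4) is at most $\lambda^2(1+1/E)$. ■

For real coefficients, Theorem 2 gives
$$B_\ell(\text{soft})=B_\ell(\text{SCAD})=\frac{\lambda^2}\ell,\qquad B_\ell(\text{garrote})=\frac{\lambda^2}{\max\{\ell,1/2\}} .$$
For complex or grouped coefficients and $\ell\le1/2$, the constant of the garrote becomes $\lambda^2(1+\frac1{2\ell})$. Table 1 lists the values for $\ell=0$.

| Rule | Real | Complex | Groups |
|---|---|---|---|
| Soft, SCAD, power $p<2$ | $\infty$ | $\infty$ | $\infty$ |
| Garrote | $2$ | $\infty$ | $\infty$ |
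| Firm, $1<a\le2$ | $\frac a{a-1}$ | $\infty$ | $\infty$ |
| Firm, $a>2$; power, $p=a>2$ | $\frac a{a-1}$ | $\frac{a-1}{a-2}$ | $\infty$ |
| Hard | $0$ | $0$ | $0$ |

**Table 1.** The worst-case gap $B_0(S)/\lambda^2$, with no conditioning assumption.

**Remark 3.** By [1, Theorem 1], a continuous rule of slope at most $a$ has a $c$-semi-convex penalty with $c=1-1/a$. For such rules, Theorem 2 gives the sharp trade-off $B_0\ge\lambda^2/c$ in the real case. In the complex case, a finite $B_0$ requires $c>1/2$.

Stability also controls the coefficients themselves.

**Corollary 2.** *At every nonzero stable fixed point of the real garrote,*
$$\frac1{|T|}\sum_{i\in T}\Big(\frac{\tilde x_i}{u_i}-\frac32\Big)^2\le\frac14 .$$
*The debiasing step reverses fewer than $|T|/9$ signs, and every such number occurs. For soft thresholding and SCAD, it can reverse all signs but one at an attracting fixed point.*

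*Proof.* Put $\zeta_i=\tilde x_i/u_i=1+\alpha_i/|u_i|$. By (3),
$$c_1(q_i)=\lambda^2\big((\zeta_i-\tfrac32)^2-\tfrac14\big),$$
so Lemma 1 gives the inequality. A reversed sign means $\zeta_i<0$, and contributes more than $9/4$ to the sum.

Conversely, let $k<N/9$. Take $k$ of the $\zeta_i$ slightly negative and the other $N-k$ equal to $3/2$. Then $\sum_ic_1(q_i)<0$. With $\ell=0$ we have $c_0\le c_1$, so Lemma 2 applies.

For soft thresholding and SCAD, take $\ell=0$ and all $t_i=3\lambda/2$. Then $c_0=c_1=-\lambda\alpha$. Apply Lemma 2 with $\alpha_i=-2\lambda$ for $i<N$ and $\alpha_N=2N\lambda$. ■

### 3.3. Convergence to a stable fixed point

An arbitrarily small perturbation turns the bound for the garrote into a statement about the limit of the iteration. The last step below adapts the classical argument for avoiding unstable fixed points; see [18, 19].

**Theorem 3.** *Let $S$ be the real garrote and $\|A\|\le1$. For Lebesgue-almost every $y$, the following holds. Fix any $x^{(0)}$. Let $\xi^{(k)}$ be independent random vectors with densities, such that $\sum_k\|\xi^{(k)}\|^2<\infty$ almost surely. Then*
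$$x^{(k+1)}=S(u^{(k)}),\qquad u^{(k)}=x^{(k)}+A^*(y-Ax^{(k)})+\xi^{(k)},$$
*converges almost surely to a stable fixed point $x$. In particular, $\Delta(x)\le2\lambda^2|T|$.*

*Proof.* *Generic data.* Write $A_i$ for the columns of $A$. At a fixed point with residual $\omega=y-Ax$, we have $\langle A_i,\omega\rangle=\lambda^2/u_i$ for $i\in T$. Hence $(T,\omega)$ determines $x$, and
$$y=\Psi_T(\omega):=\omega+\sum_{i\in T}\Big(\frac{\lambda^2}{\langle A_i,\omega\rangle}-\langle A_i,\omega\rangle\Big)A_i .$$
Each $\Psi_T$ is smooth on its open domain. We exclude its critical values, a null set by Sard's theorem. We also exclude the images under $\Psi_T$ of the null sets $\{|\langle A_j,\omega\rangle|=\lambda\}$. For the remaining $y$, there are at most countably many fixed points, and none has a coordinate with $|u_j|=\lambda$.

*Convergence.* The rule is $2$-Lipschitz, so $\Phi^*$ is $\frac12$-strongly convex. Put $d^{(k)}=x^{(k+1)}-x^{(k)}$. From $u^{(k)}\in\partial\Phi^*(x^{(k+1)})$ and (1),
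$$F(x^{(k+1)})-F(x^{(k)})\le\langle\xi^{(k)},d^{(k)}\rangle-\tfrac14\|d^{(k)}\|^2\le2\|\xi^{(k)}\|^2-\tfrac18\|d^{(k)}\|^2 .$$
The functional $F$ is nonnegative. It is coercive because the scalar penalty grows like $\lambda^2\log|x_i|$. Almost surely, the iterates are therefore bounded and $d^{(k)}\to0$. Their cluster set is connected and consists of fixed points. Being countable, it is a single point.

*Stability.* We have $u^{(k+1)}=\Gamma(u^{(k)})+\xi^{(k+1)}$, where $\Gamma(u)=W_0S(u)+b$. Let $\bar u$ correspond to a fixed point which is not stable. The map $\Gamma$ is smooth near $\bar u$. Its derivative $M$ there has the same nonzero eigenvalues as $JW$, so one of them exceeds $1$.

Split the space into the $M$-invariant subspaces $H_+\ne\{0\}$ and $H_-$, associated with eigenvalues of modulus greater than $1$ and at most $1$. Choose norms on them, and numbers $m_+>m_-\ge1$, such that $|Mh|\ge m_+|h|$ on $H_+$ and $|Mh|\le m_-|h|$ on $H_-$. Use the maximum of these norms on the whole space. Let $U$ be a ball about $\bar u$ on which $\Gamma-M$ is $\varepsilon$-Lipschitz, with $2\varepsilon<m_+-m_-$.

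Suppose that two points of $U$ differ by $h$, with $|h_+|\ge|h_-|$. The difference $h'$ of their images satisfies
$$|h'_+|\ge(m_+-\varepsilon)|h_+|\ge(m_-+\varepsilon)|h_+|\ge|h'_-| .$$
Since $m_+-\varepsilon>1$, two trajectories with the same future perturbations cannot both remain in $U$ if they initially differ by a nonzero element of $H_+$.

Fix $K$ and condition on all $\xi^{(k)}$ with $k\ne K$. The values of $\xi^{(K)}$ for which $u^{(k)}\in U$ for all $k\ge K$ form a Borel set. It meets each translate of $H_+$ at most once, so it is null by Fubini's theorem. A countable union over $K$ and $\bar u$ shows that the limit is almost surely stable. Theorem 2 then bounds its gap. ■

## 4. NUMERICAL ILLUSTRATION

Both examples are solved in closed form, with $\lambda=1$.

### 4.1. Real coefficients

Let $\mathbf 1\in\mathbb R^N$ be the all-ones vector, and take
$$A=\Big(I-\frac{0.99}N\mathbf 1\mathbf 1^{\mathsf T}\Big)^{1/2},\qquad y=A\,(100.5\cdot\mathbf 1).$$
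For large $N$, the columns have nearly unit norm and small pairwise correlations. The data are noiseless, and every true coefficient is far above the threshold.

Unrelaxed ISTA started at zero gives $x^{(k)}=s_k\mathbf 1$, where $s_{k+1}=S(0.99s_k+1.005)$. This sequence increases to the smallest nonnegative fixed point. For the garrote, the limit is $1/r-r$, where $r$ is the smaller root of $0.99r^2-1.005r+0.01=0$.

| Rule | Limit of $s_k$ | $\Delta/N$ |
|---|---|---|
| Soft, SCAD | $0.5$ | $100$ |
| Garrote | $\approx99.495$ | $\approx0.0101$ |
| Hard | $100.5$ | $0$ |

All four rules find the correct support and signs. SCAD never leaves the interval on which it coincides with soft thresholding.

### 4.2. Complex coefficients

Apply (5) to the garrote and the two triples $(2,\alpha,\pm\alpha)$, with $\alpha>0$ and $\ell=0$. This gives
$$A^*A=I-\frac{2\alpha}{4\alpha+1}\begin{pmatrix}1&\imath\\-\imath&1\end{pmatrix},\qquad x=\begin{pmatrix}3/2\\3/2\end{pmatrix},\qquad\tilde x=\begin{pmatrix}2+\alpha(1+\imath)\\2+\alpha(1-\imath)\end{pmatrix}.$$
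The largest eigenvalue of $JW$ is $4\alpha/(4\alpha+1)<1$, while $\Delta(x)=\alpha+\frac12$ is arbitrarily large. Expansion in modulus and contraction in phase cancel exactly, because $\sigma+\tau=0$ for the garrote.

## 5. DISCUSSION AND CONCLUSION

Leaving large coefficients unchanged does not ensure a small bias inside ISTA. For real coefficients, a uniform bound requires the rule to expand wherever it shrinks, in the proportion given by (6). Strongly biased fixed points are then unstable. The garrote and the firm rule have this property, and SCAD does not.

For example, let $y=Ax^\circ+n$, and let $x$ be a stable fixed point of the real garrote whose support $T$ contains that of $x^\circ$. If $\Pi_T$ is the orthogonal projector onto the range of $A_T$, then
$$\|A(x-x^\circ)\|\le\|\Pi_Tn\|+\lambda\sqrt{2|T|},$$
with no lower eigenvalue condition on $A$.

These results compare a fixed point with the refit on its own support. They do not say that this support is a good one, and separable penalties can have local minimizers with poor prediction error [20]. The lower bounds concern local minimizers. For a bounded penalty such as SCAD, a global minimizer has a bounded gap per coefficient, simply because $F(x)\le F(\tilde x)$.

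Finally, we do not know whether the bound $\Delta(x)\le2\lambda^2|T|$ holds for the limit of unperturbed ISTA with the real garrote, started at zero, for every $A$ and almost every $y$.

## 6. REFERENCES

[1] M. Kowalski, "Thresholding rules and iterative shrinkage/thresholding algorithm: A convergence study," *Proc. IEEE ICIP*, 2014.

[2] Y. She, "Thresholding-based iterative selection procedures for model selection and shrinkage," *Electronic Journal of Statistics*, vol. 3, 2009.

[3] M. Figueiredo, R. Nowak, and S. Wright, "Gradient projection for sparse reconstruction: Application to compressed sensing and other inverse problems," *IEEE Journal of Selected Topics in Signal Processing*, vol. 1, 2007.

[4] H.-Y. Gao, "Wavelet shrinkage denoising using the non-negative garrote," *Journal of Computational and Graphical Statistics*, vol. 7, 1998.

[5] J. Fan and R. Li, "Variable selection via nonconcave penalized likelihood and its oracle properties," *Journal of the American Statistical Association*, vol. 96, 2001.

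[6] P. C. Bellec, "The noise barrier and the large signal bias of the Lasso and other convex estimators," arXiv:1804.01230.

[7] J. Lederer, "Trust, but verify: benefits and pitfalls of least-squares refitting in high dimensions," arXiv:1306.0113.

[8] C.-H. Zhang and T. Zhang, "A general theory of concave regularization for high dimensional sparse estimation problems," arXiv:1108.4988.

[9] P.-L. Loh and M. J. Wainwright, "Support recovery without incoherence: A case for nonconvex regularization," *Annals of Statistics*, vol. 45, 2017.

[10] L. Feng and C.-H. Zhang, "Sorted concave penalized regression," arXiv:1712.09941.

[11] X. Chen, F. Xu, and Y. Ye, "Lower bound theory of nonzero entries in solutions of $\ell_2$-$\ell_p$ minimization," *SIAM Journal on Scientific Computing*, vol. 32, 2010.

[12] Y. Hu, C. Li, K. Meng, and X. Yang, "Linear convergence of inexact descent method and inexact proximal gradient algorithms for lower-order regularization problems," arXiv:1708.07010.

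[13] H. Liu and R. Foygel Barber, "Between hard and soft thresholding: optimal iterative thresholding algorithms," arXiv:1804.08841.

[14] A. Antoniadis, "Wavelet methods in statistics: Some recent developments and their applications," *Statistics Surveys*, vol. 1, 2007.

[15] H.-Y. Gao and A. G. Bruce, "WaveShrink with firm shrinkage," *Statistica Sinica*, vol. 7, 1997.

[16] J. Woodworth and R. Chartrand, "Compressed sensing recovery via nonconvex shrinkage penalties," arXiv:1504.02923.

[17] Y. Nesterov and A. Nemirovskii, *Interior-Point Polynomial Algorithms in Convex Programming*, SIAM, 1994.

[18] R. Pemantle, "Nonconvergence to unstable points in urn models and stochastic approximations," *Annals of Probability*, vol. 18, 1990.

[19] J. D. Lee, M. Simchowitz, M. I. Jordan, and B. Recht, "Gradient descent only converges to minimizers," *Proc. COLT*, 2016.

[20] Y. Zhang, M. J. Wainwright, and M. I. Jordan, "Optimal prediction for sparse linear models? Lower bounds for coordinate-separable M-estimators," *Electronic Journal of Statistics*, vol. 11, 2017.
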